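\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbb I}

\begin{document}
\title{A square-root law for the design of spatial trend tests under known short-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the asymptotic theory of $L_2$-tests for a parametric spatial trend, dependence enters through a factor $1+\rho_c$, where $\rho_c$ is the sample size times the integral of the correlation function. This work determines how much can be gained when both the test and the $n$ sites are chosen freely. The errors are Gaussian with a known Mat\'ern-type covariance of range $a$, the null family is linear, and the departures lie in a periodic Sobolev ball of order $q>d/2$. It is assumed that $n^{-\gamma}\le na^d=O(1)$ for some $\gamma<d/(2q)$. The exact asymptotic minimax power is obtained over all fixed designs and over all randomized designs. With fixed sites, the effective error variance stays bounded away from zero. With randomly chosen patches of sites it is of order $\sqrt{\rho_c}$, and its optimal value is given by the concave majorant of a squared information function. The separation rate thus changes from $n^{-2q/(4q+d)}$ to $(a^d/n)^{q/(4q+d)}$. No sequential design improves on the latter rate.
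\end{abstract}
\textit{Keywords:} Goodness-of-fit test, Spatial sampling, Randomized design, Minimax power, Nugget effect

\section{Introduction}

A geostatistical model splits the observations into a trend and a spatially correlated error. A parametric form for the trend can be checked by smoothing both the data and the parametric fit and computing the $L_2$-distance between them, as H\"ardle and Mammen (1993) did for independent errors. Meil\'an-Vila et al.\ (2020a) extended this approach to correlated errors at random sites, and Meil\'an-Vila et al.\ (2020b) considered fixed sites. In their framework the correlation function $\rho_n$ shrinks with the sample size, so that $n\int\rho_n\to\rho_c$. The centering constant of their statistic contains $\sigma^2(1+\rho_c)$ in place of the error variance $\sigma^2$. Both works take the sites as given. Since sites are often chosen by the investigator, it is natural to ask how far this variance can be reduced by any design and any test.

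For independent errors, the limits of testing under standard designs are well understood. Against departures of smoothness $q$ in dimension $d$, the separation rate is $n^{-2q/(4q+d)}$ (Ingster, 1993; Guerre and Lavergne, 2002). The exact minimax power was found by Ermakov (1991) in white noise, and by Ingster and Sapatinas (2009) for independent uniform sites. Uniform designs have maximin properties for particular lack-of-fit tests (Wiens, 1991; Biedermann and Dette, 2001; see also Bischoff and Miller, 2006). Design under correlation has mainly been studied for estimation, for instance by Mat\'ern (1960) and, with a shrinking correlation function, by Bickel and Herzberg (1979). Waite and Woods (2022) showed that randomizing a design can reduce the maximum prediction risk under misspecification. To our knowledge, the optimal power of a trend test over all designs has not been determined for correlated errors.

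A short calculation suggests the answer. Suppose that there is no nugget and that all the sites are scattered over a random fraction $t$ of the region. The variance factor on that part is $t+\rho_c$, while the signal-to-noise ratio of an $L_2$-statistic loses a factor $\sqrt t$. For $\rho_c\le1$,
\[
\min_{0<t\le1}\frac{t+\rho_c}{\sqrt t}=2\sqrt{\rho_c},
\]
whereas $t=1$ gives $1+\rho_c$. The same balance is used in cosmology to choose the fraction of the sky on which a power spectrum is measured (Knox, 1995; Tegmark, 1997), although there the signal is a stationary random field.

Two difficulties separate this calculation from a theorem. A departure from the trend may be concentrated where no site was placed. Moreover, a bound for all designs has to cover arbitrary clusters of sites combined with weights of either sign. We deal with both and obtain the exact minimax power. It is governed by the largest information $J(\mu)$ about the mean that $\mu$ sites per unit volume can supply. Fixed designs are limited by $J$, and randomized designs by the least concave majorant of $J^2$. We also show that choosing the sites sequentially cannot improve the resulting rate.

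Section 2 introduces the model and states the results. Section 3 describes an asymptotically optimal design and test. Section 4 examines the effects of sample size, range and nugget, and Section 5 discusses the limitations. The theorems are proved in the Appendix.

\section{Design and inference for spatial trends}

Let $D=[0,1)^d$. At most $n$ observations
\[
Z_i=m(s_i)+\varepsilon_i,\qquad s_i\in D,
\]
are taken. Each error is the value at $s_i$ of a centered stationary Gaussian field plus an independent Gaussian nugget term. For given sites,
\[
\Cov(\varepsilon_i,\varepsilon_j)=c_e\,\rho\{(s_i-s_j)/a\}+c_0\,\ind_{\{i=j\}}.
\]
The partial sill $c_e>0$, the nugget $c_0\ge0$ and the correlation function $\rho$ are fixed, and the range $a=a_n$ depends on $n$. All of them are known. Write
\[
\sigma^2=c_0+c_e,\qquad f(\omega)=\int\rho(x)e^{-2\pi i\omega\cdot x}dx,\qquad \lambda_n=na^d,\qquad \rho_c=\lambda_nf(0).
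\]
Thus $\rho_c=n\int\rho(s/a)\,ds$. It is kept as a function of $n$, so that it may tend to zero.

The null hypothesis is $m\in\mathcal M$, where $\mathcal M$ is a $p$-dimensional linear space of continuous functions on $[0,1]^d$ that contains the constants. For a real periodic function $g=\sum_{k\in\mathbb Z^d}\theta_ke^{2\pi ik\cdot s}$, put $|g|_q^2=\sum|k|^{2q}|\theta_k|^2$, and let $\|g\|$ be its norm in $L_2(D)$. The alternative is $m\in\mathcal M+\mathcal G(r)$, with
\[
\mathcal G(r)=\{g:\ g\perp\mathcal M,\ |g|_q\le L,\ \|g\|\ge r\}.
\]

\subsection{Sampling designs}

A design is \emph{fixed} if its sites are deterministic. It is \emph{randomized} if they are drawn from an arbitrary joint distribution, independently of the error process. It is \emph{sequential} if each site may also depend on the earlier observations. Sites may be repeated. Let
\[
\pi_n^F(r)\le\pi_n^R(r)\le\pi_n^S(r)
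\]
be the suprema, over the designs of each kind and over all tests of level $\alpha\in(0,1)$, of the smallest power on $\mathcal M+\mathcal G(r)$. Probabilities include the randomness of the design.

The local arrangement of the sites is described in units of the range. A \emph{pattern} $P$ consists of a period $R>0$, points $x_1,\dots,x_\nu\in[0,R)^d$ and real weights $w_i$ with sum one. Its intensity is $\mu(P)=\nu/R^d$. When it is repeated periodically, its weighted mean has long-run variance
\begin{equation}\label{tau}
\tau(P)=R^d\Big\{c_0\sum_iw_i^2+c_e\sum_{i,j}\sum_{k\in\mathbb Z^d}w_iw_j\,\rho(x_i-x_j+Rk)\Big\}.
\end{equation}
Define
\[
J(\mu)=\sup\{1/\tau(P):\mu(P)\le\mu\},\qquad J(0)=0,
\]
and let $J_*$ be the square root of the least concave majorant of $J^2$ on $[0,\infty)$. The \emph{effective variances} of fixed and randomized designs are
\[
v_n^F=\lambda_n/J(\lambda_n),\qquad v_n^R=\lambda_n/J_*(\lambda_n).
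\]

\subsection{Limits of trend model assessment}

Four conditions are used.
\begin{enumerate}
\item[(A1)] $q>d/2$.
\item[(A2)] $\rho$ is continuous and $|\rho(x)|\le C(1+|x|)^{-d-1}$.
\item[(A3)] $f$ is positive and $f(\omega+\omega')\le(1+C|\omega'|)^Cf(\omega)$ for all $\omega,\omega'$.
\item[(A4)] $\lambda_n\to\lambda\in[0,\infty)$, and $\lambda_n\ge n^{-\gamma}$ for large $n$, where $0<\gamma<d/(2q)$.
\end{enumerate}
Condition (A1) covers departures with two derivatives in dimension at most three. Every Mat\'ern model, including the exponential one, satisfies (A2) and (A3). Together, (A2) and (A4) imply the short-range condition of Meil\'an-Vila et al.\ (2020b). The lower bound on $\lambda_n$ keeps the rates below polynomially slower than $n^{-1/2}$.

Let $W(\omega)=(1-|\omega|^{2q})_+$ be Ermakov's weight function and $I_j=\int W^j$, so that $I_2/I_1=4q/(4q+d)$. Define $h=h(r)$ and $b(r)$ by
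\begin{equation}\label{hb}
h^{2q}=\frac{d}{4q+d}\,\frac{r^2}{L^2},\qquad b(r)=\frac{(I_2/2)^{1/2}}{I_1}\,r^2h^{d/2}.
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For independent errors and uniform sites, the classical expression for the minimax power is $\Phi\{nb(r)/\sigma^2-z_\alpha\}$. The first result identifies what replaces $\sigma^2$.

\begin{theorem}\label{T1}
Assume \textnormal{(A1)--(A4)}. For every positive sequence $r_n\to0$,
\[
\pi_n^F(r_n)=\Phi\Big(\frac{nb(r_n)}{v_n^F}-z_\alpha\Big)+o(1),\qquad
\pi_n^R(r_n)=\Phi\Big(\frac{nb(r_n)}{v_n^R}-z_\alpha\Big)+o(1).
\]
\end{theorem}

The second result is the square-root law. Put $\Lambda(x,y)=2\sqrt{xy}$ if $y\le x$, and $\Lambda(x,y)=x+y$ otherwise.

\begin{theorem}\label{T2}
Assume \textnormal{(A2)} and \textnormal{(A3)}. Then
\[
c_0+c_e\rho_c\le v_n^F\le\sigma^2+c_e\rho_c,\qquad
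\Lambda(c_0,c_e\rho_c)\le v_n^R\le\Lambda(\sigma^2,c_e\rho_c).
\]
There is also $c_*>0$, depending only on $(c_0,c_e,\rho)$, such that
\[
v_n^F\ge c_*,\qquad v_n^R\ge(c_*c_e\rho_c)^{1/2}.
\]
For $\rho(x)=e^{-|x|}$ one may take $c_*=\sigma^2$.
\end{theorem}

For example, in the exponential model without nugget, in any dimension and for $\rho_c\le1$,
\[
\sigma^2\le v_n^F\le\sigma^2(1+\rho_c),\qquad
\sigma^2\sqrt{\rho_c}\le v_n^R\le2\sigma^2\sqrt{\rho_c}.
\]
The third result shows that the order $\sqrt{\rho_c}$ is also a barrier for sequential sampling.

\begin{theorem}\label{T3}
Assume \textnormal{(A1)--(A3)}. There are constants $c,C>0$, independent of $n$, $a$ and $r$, such that
\[
\pi_n^S(r)\le\alpha+C\,(n/a^d)^{1/2}\,r^{2+d/(2q)}\qquad\text{whenever } a\le r^{1/q}\le c.
\]
Under \textnormal{(A1)--(A4)}, the separation rate is therefore $n^{-2q/(4q+d)}$ for fixed designs, and $(a^d/n)^{q/(4q+d)}$ for both randomized and sequential designs.
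\end{theorem}

Here $r_n^*$ is called the separation rate if, for $r_n\to0$, the minimax power tends to $\alpha$ when $r_n/r_n^*\to0$ and to one when $r_n/r_n^*\to\infty$.

\section{Design and testing proposal}

Fix $0<\epsilon<\min(\alpha,1/3)$. Choose at most two patterns $P_j$, independent of $n$, and fractions $t_j\asymp\lambda_n$ with $\sum t_j\le1$, such that for large $n$
\begin{equation}\label{mix}
\sum_jt_j\mu(P_j)\le(1-\epsilon)\lambda_n,\qquad
\sum_j\frac{t_j}{\tau(P_j)^2}\ge(1-3\epsilon)J_*^2(\lambda_n).
\end{equation}
If $\lambda>0$, this is possible because a concave majorant is a supremum of two-point averages. If $\lambda=0$, take one pattern that nearly maximizes $1/\{\mu(P)\tau(P)^2\}$, and set $t_1=(1-\epsilon)\lambda_n/\mu(P)$. That supremum equals $\sup_\mu J^2(\mu)/\mu$, which is finite by Lemma \ref{LJ}.

Put $N=\lceil\log n\rceil$, $\Delta=1/\lceil1/(Nh)\rceil$ and $\delta=\Delta/N^2$. Divide $D$ into cubic \emph{blocks} of side $\delta\sim h/N$, and group them into cubic \emph{patches} of side $\Delta\sim Nh$. Let $\mathcal W$ be the smoother that multiplies the $k$th Fourier coefficient by $W(hk)$.

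To \emph{fill} a box with a pattern means to sample all the complete periods, scaled by $a$, that fit in it. The \emph{mean} of a filled box is the average of the weighted sums over these periods.

\medskip
\noindent\textbf{Algorithm}
\begin{enumerate}
\item Sample a regular grid of $\lfloor(\epsilon n/4)^{1/d}\rfloor^d$ sites and compute the ordinary least squares fit $\hat m\in\mathcal M$. All residuals below are taken from this fit.
\item Shift the partition into patches by a uniformly chosen element of $\delta\mathbb Z^d$ modulo one. Independently for each patch $B$, with probability $t_j$ fill all its blocks with $P_j$ and set $A_B=a^{-d}/\tau(P_j)$. With the remaining probability, leave it empty and set $A_B=0$. If this would require more than $(1-\epsilon/2)n$ sites, stop and accept.
\item Let $Y$ be the step function given by the mean residual on each filled block, and compute
\[
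T=\sum_BA_B^2\,\langle\ind_BY,\mathcal W\ind_BY\rangle .
\]
\item Let $C_L=L(\sum_{k\ne0}|k|^{-2q})^{1/2}$. For each level $\eta_i=2^ir(nr^2)^{3/4}\le C_L$, $i\ge0$, take $\lfloor n\eta_i^2/N^4\rfloor$ independent \emph{probes}. A probe chooses a block uniformly, divides it into $\nu_i=\lceil(N/\eta_i)^{2/d}\rceil^d$ equal cubes, and samples one uniform site in each cube.
\item Reject if $T$ exceeds the $1-\alpha+\epsilon$ quantile of its null distribution given the design. Also reject if the average residual of some probe of level $\eta_i$ exceeds $\eta_i/4$ in absolute value.
\end{enumerate}

The statistic $T$ is a weighted sum, over patches, of squared $L_2$-distances between the smoothed data and the smoothed parametric fit. Its null distribution does not depend on $m\in\mathcal M$, so it can be simulated. The probes use $o(n)$ sites and guard against narrow, tall departures. Their allocation follows Levin's device of spending equal effort on each dyadic scale (see Goldreich, 2017). When $nb(r)/v_n^R$ has a finite positive limit, the procedure attains the power in Theorem \ref{T1} up to an error that vanishes with $\epsilon$.

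For a fixed design, choose in the same way one pattern $P$ and $t\in(0,1]$, with $t\asymp\lambda_n$, such that
\begin{equation}\label{mixF}
t\mu(P)\le(1-\epsilon)\lambda_n,\qquad t/\tau(P)\ge(1-3\epsilon)J(\lambda_n).
\end{equation}
Use $D$ as the only patch, fill a cube of volume $t\delta^d$ in the corner of every block, set $A_D=ta^{-d}/\tau(P)$, and omit the probes.

\section{Examples}

\subsection{Sample size effect}

Let $d=q=2$ and $a=n^{-\beta}$, with $1/2\le\beta<3/4$. The best rate with fixed sites is $n^{-2/5}$ for all these values of $\beta$. With randomized or sequential sites it is $n^{-(1+2\beta)/5}$. Every exponent in $[2/5,1/2)$ therefore occurs. For $\beta>1/2$, neighboring observations on a regular grid are asymptotically uncorrelated, and yet the range still determines the optimal rate.

\subsection{Range effect}

Let $d=1$, $\rho(x)=e^{-|x|}$ and $c_0=0$, so that $\rho_c=2\lambda_n$. Consider a pattern with gaps $l_1,\dots,l_\nu$ on a circle of length $R$. The periodized correlation $\rho_R$ is the Green function of $(1-\partial_x^2)/2$. Let $F$ equal one at the sites and solve $F''=F$ between them. The jumps of $F'$ give
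\[
F=\sum_i\tfrac12\{\tanh(l_{i-1}/2)+\tanh(l_i/2)\}\,\rho_R(\cdot-x_i).
\]
These coefficients are proportional to the generalized least squares weights, for which $1/\tau=(\sigma^2R)^{-1}\sum_i\tanh(l_i/2)$. Equal gaps are optimal by concavity. Hence
\[
J(\mu)=\sigma^{-2}\mu\tanh\{1/(2\mu)\},\qquad v_n^F=\sigma^2\coth(1/\rho_c).
\]
In particular, the long-run variance on a regular grid is not $\sigma^2(1+\rho_c)$. That value belongs to independent uniform sites with equal weights, as the proof of Lemma \ref{LJ} shows.

The ratio $J^2(\mu)/\mu$ is largest when the gap $1/\mu$ is the positive root $l_*=2.177\ldots$ of $\sinh l=2l$. Therefore, for $\rho_c\le2/l_*=0.918\ldots$,
\[
v_n^R=\sigma^2\coth(l_*/2)\,(l_*\rho_c/2)^{1/2}\approx1.310\,\sigma^2\sqrt{\rho_c}.
\]
The optimal design places the sites $l_*a$ apart, on random patches that cover a fraction $l_*\rho_c/2$ of the interval. Some values of these formulas follow.

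\begin{center}
\begin{tabular}{lllll}
\hline
$\rho_c$ & $1+\rho_c$ & $v_n^F/\sigma^2$ & $v_n^R/\sigma^2$ & Fraction sampled\\
\hline
0.01 & 1.010 & 1.000 & 0.131 & 0.011\\
0.10 & 1.100 & 1.000 & 0.414 & 0.109\\
0.25 & 1.250 & 1.001 & 0.655 & 0.272\\
0.50 & 1.500 & 1.037 & 0.926 & 0.544\\
\hline
\end{tabular}
\end{center}

\subsection{Nugget effect}

If $c_0>0$, the upper and lower bounds in the first display of Theorem \ref{T2} differ by a factor of at most $\sigma^2/c_0$. As $c_e/c_0\to0$, in every dimension and uniformly over $c_e\rho_c\le c_0$,
\[
v_n^F\sim c_0+c_e\rho_c,\qquad v_n^R\sim2\sqrt{c_0\,c_e\rho_c}.
\]
In this limit, randomization replaces the arithmetic mean of the two variance components by their geometric mean.

\section{Discussion}

Under (A1)--(A4), no choice of fixed sites and statistic reduces the variance $\sigma^2(1+\rho_c)$ by more than a bounded factor. Randomization reduces it to order $\sqrt{\rho_c}$, and sequential sampling can gain at most a further bounded factor. The benefit is large when the range is short compared with the spacing of a regular grid. The long ranges in the simulations of Meil\'an-Vila et al.\ (2020b) are not of this kind.

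The guarantee for a randomized design holds for each departure, on average over the randomization. Once the sites have been drawn, some departures are hard to detect with those sites, as the result for fixed designs requires.

The upper bounds on power remain valid if the covariance is unknown. The procedures attaining them use the covariance as well as $q$, $L$ and $r$. Calibration with an estimated variogram and finite-sample performance are not studied here. The exact constant for sequential designs is left open, as is a closed form for $J$ when $d\ge2$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. \emph{Ann. Statist.} 7, 77--95.

Biedermann, S. and Dette, H. (2001). Optimal designs for testing the functional form of a regression via nonparametric estimation techniques. \emph{Statist. Probab. Lett.} 52, 215--224.

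Bischoff, W. and Miller, F. (2006). Optimal designs which are efficient for lack of fit tests. \emph{Ann. Statist.} 34, 2015--2025.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer.

Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.

H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21, 1926--1947.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. \emph{Math. Methods Statist.} 2.

Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. \emph{Math. Methods Statist.} 18, 241--269.

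Knox, L. (1995). Determination of inflationary observables by cosmic microwave background anisotropy experiments. \emph{Phys. Rev. D} 52, 4307--4318.

Mat\'ern, B. (1960). \emph{Spatial Variation}. Meddelanden fr\aa n Statens Skogsforskningsinstitut 49(5).

Meil\'an-Vila, A., Opsomer, J. D., Francisco-Fern\'andez, M. and Crujeiras, R. M. (2020a). A goodness-of-fit test for regression models with spatially correlated errors. \emph{TEST} 29, 728--749.

Meil\'an-Vila, A., Fern\'andez-Casal, R., Crujeiras, R. M. and Francisco-Fern\'andez, M. (2020b). A computational validation for nonparametric assessment of spatial trends. arXiv:2002.05489.

Tegmark, M. (1997). CMB mapping experiments: a designer's guide. \emph{Phys. Rev. D} 56, 4514--4529.

Vyb\'iral, J. (2020). A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368, 107140. arXiv:1909.11726.

Waite, T. W. and Woods, D. C. (2022). Minimax efficient random experimental design strategies with application to model-robust design for prediction. \emph{J. Amer. Statist. Assoc.} 117, 1452--1465.

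Wiens, D. P. (1991). Designs for approximately linear regression: two optimality properties of uniform designs. \emph{Statist. Probab. Lett.} 12, 217--221.
\par}

\section*{Appendix. Proofs of the theorems}

Constants $c,C>0$ may change from line to line. They may depend on the model, on $\epsilon$ and on the chosen patterns, but not on $n$, the sites or the departure.

\subsection*{A.1 The information function}

Distances in this subsection are in units of the range. For arbitrary real weights, let $\tau_R(w)$ be the right side of (\ref{tau}), and put $\hat w(\omega)=\sum_jw_je^{-2\pi i\omega\cdot x_j}$. Poisson summation gives
\begin{equation}\label{poisson}
\tau_R(w)=c_0R^d\sum_iw_i^2+c_e\sum_kf(k/R)\,|\hat w(k/R)|^2 .
\end{equation}
The series converges because the periodization of $\rho$ is continuous and has nonnegative Fourier coefficients. By homogeneity, any $\nu$ points in a cube of side $R$ satisfy
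\begin{equation}\label{hom}
\Big(\sum_iw_i\Big)^2\le J(\nu/R^d)\,\tau_R(w).
\end{equation}

\begin{lemma}\label{LB}
Fill disjoint boxes $E$ with patterns $P_E$ from a fixed finite set, and let $Y_E$ be the mean of the errors in $E$. As the shortest side of the boxes tends to infinity, uniformly in the boxes,
\[
|E|\Var Y_E-\tau(P_E)\to0,\qquad \sum_{E'\ne E}|E'|\,|\Cov(Y_E,Y_{E'})|\to0 .
\]
\end{lemma}

\begin{proof}
The weighted sums over the periods of one pattern form a stationary lattice field. By (A2), its covariances are absolutely summable, and their sum is $\tau(P)/R^d$. The box contains $(1+o(1))|E|/R^d$ periods, which gives the first limit. By (A2) again, the second expression is at most $C|E|^{-1}\int_E\int_{E^c}(1+|x-y|)^{-d-1}dy\,dx$, and this tends to zero.
\end{proof}

\begin{lemma}\label{LJ}
The function $J$ is nondecreasing and concave. For $\mu>0$,
\[
\frac{\mu}{\sigma^2+c_ef(0)\mu}\le J(\mu)\le\min\Big\{\frac{\mu}{c_0+c_ef(0)\mu},\ \frac{\mu}{c_*}\Big\},
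\]
where $c_*>0$, and $c_*=\sigma^2$ is admissible for the exponential model.
\end{lemma}

\begin{proof}
Monotonicity is immediate. Cut a cube of side $R$ into two boxes with volume fractions $t_1$ and $t_2$. Fill them with $P_1$ and $P_2$, and combine their means with weights proportional to $t_j/\tau(P_j)$. The new pattern has intensity at most $\sum t_j\mu(P_j)$. By Lemma \ref{LB}, its value of $1/\tau$ tends to $\sum t_j/\tau(P_j)$ as $R\to\infty$. One box may also be left empty. This proves concavity.

Take $\nu$ independent uniform points with equal weights, and $R^d=\nu/\mu$. As $\nu\to\infty$,
\[
\E\,\tau(P)=\frac{c_0+c_e\sum_k\rho(Rk)}{\mu}+c_e\Big(1-\frac1\nu\Big)f(0)\to\frac{\sigma^2}{\mu}+c_ef(0).
\]
This gives the lower bound. The first upper bound follows from (\ref{poisson}), by keeping only $k=0$ and using $\sum w_i^2\ge1/\nu$.

Let $\psi\in C_c^\infty((0,1)^d)$ be a probability density. By (A3), $f(\omega)\ge f(0)(1+C|\omega|)^{-C}$, so there is $c_1>0$ with
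\begin{equation}\label{dom}
c_ef\ge c_1^2|\hat\psi|^2 .
\end{equation}
For any $\nu$ points, Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\Var\sum_iw_i\varepsilon_i\ge c_1^2\int\Big\{\sum_iw_i\psi(x-x_i)\Big\}^2dx\ge\frac{c_1^2}{\nu}\Big(\sum_iw_i\Big)^2,
\]
because the integrand vanishes outside a set of measure at most $\nu$. Apply this to $Y_E$, which uses at most $\mu(P)|E|$ sites. Lemma \ref{LB} yields $\tau(P)\ge c_1^2/\mu(P)$.

Finally, Vyb\'iral (2020, Corollary 2) proved that every $\nu\times\nu$ correlation matrix $(\varrho_{ij})$ satisfies $\sum w_iw_j\varrho_{ij}^2\ge(\sum w_i)^2/\nu$. Since $e^{-|x|}=(e^{-|x|/2})^2$, in the exponential model $\Var\sum w_i\varepsilon_i\ge\sigma^2(\sum w_i)^2/\nu$. Hence $\tau(P)\ge\sigma^2/\mu(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The bounds on $v_n^F$ restate Lemma \ref{LJ}. For $x,y>0$, the least concave majorant of $\mu^2/(x+y\mu)^2$ equals $\mu/(4xy)$ on $[0,x/y]$ and coincides with the function beyond $x/y$. Taking $y=c_ef(0)$ and $x=\sigma^2$ or $x=c_0$ gives the bounds involving $\Lambda$. If $c_0=0$, use $J\le1/y$ instead. Multiplying $J\le1/y$ by $J\le\mu/c_*$ gives $J^2(\mu)\le\mu/(c_*y)$. This linear bound also holds for $J_*^2$, which proves the remaining inequality.
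\end{proof}

\subsection*{A.2 An information inequality for arbitrary sites}

For given sites with error covariance matrix $\Sigma$, let
\[
Q(g)=\sup_w\frac{\{\sum w_ig(s_i)\}^2}{\Var\sum w_i\varepsilon_i}=\sum_{i,j}g(s_i)(\Sigma^{-1})_{ij}\,g(s_j).
\]
If $c_0=0$, repeated sites are redundant and are discarded, so $\Sigma$ is invertible by (A3). The associated bilinear form is also denoted by $Q$. The next proof uses sliding windows, in the spirit of IMS localization (see Cycon et al., 1987).

\begin{lemma}\label{LQ}
For every $\epsilon>0$ there are $R>0$ and a probability density $\psi\in C_c^\infty((0,1)^d)$, independent of $a$ and of the sites, with the following property. Put $\mu(y)=R^{-d}\#\{i:s_i\in y+[0,aR)^d\}$. If $g(s)=\int\psi(x)\tilde g(s-aRx)\,dx$ with $\tilde g$ continuous, then
\[
Q(g)\le(1+\epsilon)\,a^{-d}\int\tilde g(y)^2J(\mu(y))\,dy .
\]
\end{lemma}

\begin{proof}
By rescaling, take $a=1$. Choose $\psi$ with $\int\psi^2\le1+\epsilon/2$. For weights $w$, put $w_i^y=w_i\psi\{(s_i-y)/R\}$. By (\ref{poisson}) and Plancherel's identity in $y$,
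\[
R^{-2d}\!\int\tau_R(w^y)\,dy=c_0\sum_iw_i^2\int\psi^2+c_e\int|\hat w(\omega)|^2\sum_kf(k/R)\,|\hat\psi(k-R\omega)|^2d\omega .
\]
Parseval's identity on the unit cube gives $\sum_k|\hat\psi(k-R\omega)|^2=\int\psi^2$. By (A3), $f(k/R)\le(1+C|k-R\omega|/R)^Cf(\omega)$. As $\hat\psi$ decays rapidly, the inner sum is at most $f(\omega)\{\int\psi^2+O(1/R)\}$, uniformly in $\omega$. For a large fixed $R$, therefore,
\[
R^{-2d}\int\tau_R(w^y)\,dy\le(1+\epsilon)\Var\sum_iw_i\varepsilon_i .
\]
Now $\sum w_ig(s_i)=R^{-d}\int\tilde g(y)\sum_iw_i^y\,dy$. By (\ref{hom}) and the Cauchy--Schwarz inequality, its square is at most
\[
\int\tilde g(y)^2J(\mu(y))\,dy\ \cdot\ R^{-2d}\int\tau_R(w^y)\,dy .\qedhere
\]
\end{proof}

The function $\mu$ vanishes outside $D'=[-aR,1]^d$, and $\int\mu\le\lambda_n$. Jensen's inequality and monotonicity give
\begin{equation}\label{jensen}
\int J(\mu(y))\,dy\le|D'|\,J(\lambda_n),\qquad \int J^2(\mu(y))\,dy\le|D'|\,J_*^2(\lambda_n).
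\end{equation}

\subsection*{A.3 Proof of Theorem \ref{T1}: no design has greater power}

Write $r=r_n$, and let $v_n$ denote $v_n^F$ or $v_n^R$. By passing to subsequences and using monotonicity in $r$, we may assume here and in A.4 that $nb(r)/v_n\to u\in(0,\infty)$.

Put $M=nr^2$. Theorem \ref{T2} gives $v_n^F\asymp1$ and $v_n^R\asymp\lambda_n^{1/2}$. By (\ref{hb}), $Mh^{d/2}\asymp v_n$ and $M^{2+d/(2q)}\asymp n^{d/(2q)}v_n^2$. From (A1) and (A4), for large $n$,
\begin{equation}\label{sc1}
M\ge n^c,\qquad h\le n^{-c},\qquad nh^d\ge n^c,\qquad a/h\le n^{-c}.
\end{equation}
In the randomized case, moreover,
\begin{equation}\label{sc2}
\lambda_n/h^d\asymp M^2,\qquad (a/h)^d\asymp Mr^2 .
\end{equation}

\emph{Gaussian priors.} Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $0<|k|<1/h$. Let $(e_j)$ be its orthonormal basis of sines and cosines, with frequencies $k_j$ ordered by length. Put $\kappa_j=r^2h^dW(hk_j)/I_1$. Riemann sums give
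\begin{equation}\label{riem}
\sum\kappa_j\sim r^2,\qquad\sum|k_j|^{2q}\kappa_j\to L^2,\qquad\sum\kappa_j^2\sim2b(r)^2 .
\end{equation}
We use priors $g=\sum\kappa_j^{1/2}\xi_j\phi_j$, where the $\xi_j$ are independent standard normal variables and $\phi_j\in\mathcal V$. They will satisfy
\begin{equation}\label{conc}
\|g\|\ge r(1-o_p(1)),\qquad |g|_q\le L(1+o_p(1)).
\end{equation}

Given the sites, testing $m=0$ against this mixture is equivalent to testing $N(0,I)$ against $N(0,I+\Omega)$, where $\Omega_{jl}=(\kappa_j\kappa_l)^{1/2}Q(\phi_j,\phi_l)$. Suppose that, uniformly over the sites under consideration,
\begin{equation}\label{om}
\|\Omega\|_{\rm op}\to0,\qquad\tfrac12\tr\Omega^2\le u_1^2+o(1).
\end{equation}
If $\omega_j$ are the eigenvalues of $\Omega$, the log-likelihood ratio is $\frac12\sum\{\omega_jX_j^2/(1+\omega_j)-\log(1+\omega_j)\}$, with $X_j$ independent standard normal under the null. By Lyapunov's theorem, its subsequential limits are $N(-\varsigma^2/2,\varsigma^2)$ with $\varsigma\le u_1$.

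The Neyman--Pearson lemma then bounds the conditional power of a test of conditional size $\alpha'$ by $\Phi(u_1-z_{\alpha'})+o(1)$. The bound is uniform in the sites, and also in $\alpha'$, by monotonicity and the continuity of the limit. Since $\Phi(u_1-z_{\alpha'})$ is concave and increasing in $\alpha'$, averaging over the design bounds the power by $\Phi(u_1-z_\alpha)+o(1)$.

\emph{Randomized designs.} Take $\phi_j=e_j$. Then (\ref{conc}) follows from (\ref{riem}) and Chebyshev's inequality. Lemma \ref{LQ} applies to every $g\in\mathcal V$, with $\tilde g$ obtained by dividing the $k$th coefficient by $\hat\psi(aRk)$. By (\ref{sc1}), this divisor is $1+o(1)$ uniformly. Since $J$ is bounded,
\begin{equation}\label{Qb}
Q(g)\le Ca^{-d}\|g\|^2\qquad(g\in\mathcal V).
\end{equation}
Thus $\|\Omega\|_{\rm op}\le Ca^{-d}r^2h^d=O(1/M)$.

Write $\sum\kappa_j\tilde e_j(y)\tilde e_j(y')=\Gamma(y-y')$, so that $\int_D\Gamma^2\sim2b(r)^2$. A univariate trigonometric polynomial $F$ of degree at most $1/h$ satisfies $\sup F^2\le(2/h+1)\int_0^1F^2$. Applying this in each coordinate gives
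\[
\sup_y\int_{D'}\Gamma(y-y')^2dy'\le\{1+aR(2/h+1)\}^d\int_D\Gamma^2=(2+o(1))\,b(r)^2 .
\]
The Hilbert--Schmidt norm is monotone on positive semidefinite matrices. Hence Lemma \ref{LQ}, the inequality $2xx'\le x^2+x'^2$ and (\ref{jensen}) give
\begin{align*}
\tr\Omega^2&\le(1+\epsilon)^2a^{-2d}\iint\Gamma(y-y')^2J(\mu(y))J(\mu(y'))\,dy\,dy'\\
&\le(2+o(1))(1+\epsilon)^2a^{-2d}J_*^2(\lambda_n)\,b(r)^2 .
\end{align*}
Since $a^{-d}J_*(\lambda_n)=n/v_n^R$, condition (\ref{om}) holds for all site configurations, with $u_1=(1+\epsilon)u$.

\emph{Fixed designs.} Here the prior may depend on the sites. Put $A=a^{-d}J(\lambda_n)=n/v_n^F$. By Lemma \ref{LQ} and (\ref{jensen}), the values of $Q$ at the normalized sine and cosine of one frequency have sum at most $2(1+2\epsilon)A$ for large $n$. Shift their common phase so that the two values are equal. The form $\mathcal E(g)=Q(g)+\epsilon A\|g\|^2$ then satisfies $\mathcal E(e_j)\le(1+3\epsilon)A$.

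Let $e_j^\circ$ be $e_j$ minus its $\mathcal E$-orthogonal projection on the span of $e_1,\dots,e_{j-1}$. Then $\|e_j^\circ\|\ge1$ and $\mathcal E(e_j^\circ)\le\mathcal E(e_j)$. The functions $\phi_j=e_j^\circ/\|e_j^\circ\|$ are $\mathcal E$-orthogonal, and
\[
\|\phi_j\|=1,\qquad|\phi_j|_q\le|k_j|^q,\qquad\mathcal E(\phi_j)\le(1+3\epsilon)A .
\]
It follows that $\Omega\preceq(1+3\epsilon)A\operatorname{diag}(\kappa_j)$. As $A\max\kappa_j=O(h^{d/2})$, condition (\ref{om}) holds with $u_1=(1+3\epsilon)u$.

Also, $\|\sum x_j\phi_j\|^2\le(\epsilon A)^{-1}\mathcal E(\sum x_j\phi_j)\le C\sum x_j^2$. Therefore $\Var\|g\|^2=O(r^4h^d)$ and $\Var|g|_q^2=O(h^{-4q}r^4h^d)=O(h^d)$. Together with (\ref{riem}), this proves (\ref{conc}).

\emph{Orthogonality to $\mathcal M$.} In the randomized case, let $\mathcal E(g)$ be the right side of (\ref{Qb}), which does not depend on the sites. In both cases, write $g=g_1+g_2$, where $g_1$ is the $\mathcal E$-orthogonal projection of $g$ on $\mathcal V\cap\mathcal M^\perp$. This subspace has codimension at most $p$, so
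\[
\E\,Q(g_2)\le\E\,\mathcal E(g_2)\le p\max_j\kappa_j\mathcal E(\phi_j)\to0 .
\]
Similarly, $\E\|g_2\|^2=O(r^2h^d)$ and $\E|g_2|_q^2=O(h^d)$. Replacing $g$ by $g_1$ preserves (\ref{conc}), and changes the law of the data by at most $\E\,Q(g_2)^{1/2}=o(1)$ in total variation.

Finally, carry out the construction with $(1+\epsilon)r$ and $(1-\epsilon)L$ in place of $r$ and $L$. This multiplies $u_1$ by $1+O(\epsilon)$, and now $g_1\in\mathcal G(r)$ with probability tending to one. Letting $\epsilon\to0$ bounds the upper limit of the minimax power by $\Phi(u-z_\alpha)$. \qed

\subsection*{A.4 Proof of Theorem \ref{T1}: the power is attained}

\begin{lemma}\label{LD}
Let $1/\delta$ be an integer and $\delta/h\to0$. For $x\in[0,\delta)^d$, let $g_x$ equal $g(\delta k+x)$ on the block $\delta k+[0,\delta)^d$. Then $\|g_x-g\|=o(r)$, uniformly over $x$, $\|g\|\le r$ and $|g|_q\le L$.
\end{lemma}

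\begin{proof}
For a periodic function $F$, the discrete Parseval identity expresses $\|F_0\|^2$ as the sum of the squared moduli of the aliased Fourier coefficients. Separate the lowest frequency in each alias class and apply the Cauchy--Schwarz inequality to the others. Since $2q>d$, this gives $\|F_0\|^2\le2\|F\|^2+C\delta^{2q}|F|_q^2$.

Take $F=g(\cdot+x)-g(\cdot+y)$ with $y\in[0,\delta)^d$. Splitting its series at $|k|=(h\delta)^{-1/2}$ gives $\|F\|\le C(\delta/h)^{1/2}r+2L(h\delta)^{q/2}=o(r)$. Hence $\|g_x-g_y\|=o(r)$. The average of $\|g_x-g_y\|^2$ over $y$ is $\|g_x-g\|^2$.
\end{proof}

We first treat the randomized procedure. By invariance, the component of $m$ in $\mathcal M$ may be taken to be zero. Consider any sequence of alternatives $m=\vartheta g$, where $\vartheta\ge1$, $g\in\mathcal G(r)$ and $\|g\|=r$. Note that $\|g\|_\infty\le C_L$. Let $\bar g$ be the step function of the averages of $g$ over the blocks. Lemma \ref{LD} gives $\|\bar g-g\|=o(r)$.

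\emph{Number of sites.} The number of patches filled with $P_j$ is binomial, with mean $t_j\Delta^{-d}\asymp M^2N^{-d}\to\infty$. By (\ref{mix}), Step 2 stops with probability $o(1)$. Also,
\begin{equation}\label{Abar}
\sum_BA_B^2|B|=(1+o_p(1))\bar A^2,\qquad \bar A^2=a^{-2d}\sum_j\frac{t_j}{\tau(P_j)^2}\asymp a^{-2d}\lambda_n .
\end{equation}
There are $O(N)$ probe levels, each using $O(n/N^2)$ sites. Thus at most $n$ sites are used for large $n$.

\emph{The parametric fit.} Take an orthonormal basis of $\mathcal M$. Its empirical Gram matrix on the grid of Step 1 tends to the identity. Its empirical inner products with $g$ are $o(r)$, by $g\perp\mathcal M$, uniform continuity and Lemma \ref{LD} applied to that grid. The error covariance matrix on the grid has bounded absolute row sums, by (A2) and (A4). Therefore $\|\hat m\|_\infty=O_p(n^{-1/2})+o(\vartheta r)=o_p(\vartheta r)$. Under the null, $\|\hat m\|_\infty=o_p(r)$.

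\emph{The probes.} By (A2), whatever the positions of its sites in their cubes, the average error of a probe of level $\eta_i$ has variance at most
\[
C\{\nu_i^{-1}+(a/\delta)^d\}\le C\eta_i^2/N^2 .
\]
Here we used $(a/\delta)^d\asymp N^dMr^2$ and $\eta_i^2\ge M^{3/2}r^2$. With probability $1-O(ne^{-cN^2})$, every such average is at most $\eta_i/8$ in absolute value. So the probes reject with probability $o(1)$ under the null, and the test has level $\alpha$ for large $n$.

Suppose first that $\int\bar g^2\ind_{\{|\bar g|\ge\eta_0\}}\ge r^2/N$. Let $p_i$ be the measure of $\{|\bar g|\ge\eta_i\}$, so that $\sum\eta_i^2p_i\ge r^2/(4N)$. Call a probe successful if the average of $g$ over its sites is at least $\eta_i/2$ in absolute value. Given the block, this average has mean $\bar g$ and variance at most $C_L^2/\nu_i$. The success probability is therefore at least $p_i/2$ for large $n$.

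The probes are independent, and the expected number of successes is at least $cM/N^5\to\infty$. With probability tending to one, some probe thus has an absolute average residual of at least $\vartheta\eta_i/2-\eta_i/8-o_p(\vartheta r)>\eta_i/4$, and the test rejects.

\emph{The signal in $T$.} In the remaining case, $g^\flat=\bar g\,\ind_{\{|\bar g|<\eta_0\}}$ satisfies $\|g^\flat-g\|=o(r)$. Put
\[
S(F)=\sum_BA_B^2\langle\ind_BF,\mathcal W\ind_BF\rangle .
\]
This is the square of a seminorm. For deterministic $F$, its expectation given the shift is $\bar A^2\sum_B\langle\ind_BF,\mathcal W\ind_BF\rangle\le\bar A^2\|F\|^2$. We claim that, uniformly in $F$,
\begin{equation}\label{shift}
\E\Big|\sum_B\langle\ind_BF,\mathcal W\ind_BF\rangle-\langle F,\mathcal WF\rangle\Big|=o(\|F\|^2).
\end{equation}
Changing $W$ by at most $\epsilon'$ in supremum norm changes each of the two terms by at most $\epsilon'\|F\|^2$. It is therefore enough to treat a smooth, compactly supported $W$. Then $\mathcal W$ is convolution with $h^{-d}K(\cdot/h)$ for an integrable $K$. Two points at distance $z$ fall in different patches with probability at most $C(z+\delta)/\Delta$. The left side of (\ref{shift}) is thus at most
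\[
\|F\|^2\int|K(x)|\min\{1,C(h|x|+\delta)/\Delta\}\,dx,
\]
and the claim follows by dominated convergence.

Next, $\langle g,\mathcal Wg\rangle\ge r^2-h^{2q}L^2=r^2I_2/I_1$. Given the shift, the summands of $S(g^\flat)$ are independent and nonnegative. By (\ref{sc2}), they are bounded by
\[
Ca^{-2d}\eta_0^2\Delta^d\le CN^dM^{-1/2}\bar A^2r^2=o(\bar A^2r^2).
\]
Chebyshev's inequality and (\ref{shift}) now give $S(g^\flat)\ge\bar A^2r^2\{I_2/I_1-o_p(1)\}$.

Let $G_j$ be the step function of the means of $g$ when all blocks are filled with $P_j$. It is a linear combination of functions $g_x$, whose coefficients have sum one and bounded absolute sum. So $\|G_j-g^\flat\|=o(r)$, and Markov's inequality gives $S(G_j-g^\flat)=o_p(\bar A^2r^2)$. By (\ref{Abar}), the value of $S$ at the block means of $\hat m$ is $o_p(\vartheta^2\bar A^2r^2)$.

Let $G$ be the step function of the means of $m-\hat m$ on the filled blocks, and put $s_n^2=2\bar A^2I_2h^{-d}$. Then $s_n\asymp\bar A^2r^2$, and the triangle inequality gives
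\begin{equation}\label{sig}
S(G)\ge\vartheta^2s_n\{\bar Ab(r)-o_p(1)\}.
\end{equation}
Under the null, $S(G)=o_p(s_n)$.

\emph{The noise in $T$.} On each filled patch, set $\zeta=A_B^{1/2}(Y-G)$ and $\zeta'=A_B^{1/2}G$. With $\mathcal K=\sum_BA_B\ind_B\mathcal W\ind_B$, we have $T=\langle\zeta+\zeta',\mathcal K(\zeta+\zeta')\rangle$. Given the design, $\zeta$ is centered Gaussian. By Lemma \ref{LB}, its covariance operator has norm at most $1+o(1)$. Moreover,
\[
\|\mathcal K\|_{\rm op}\le\max_BA_B=O(s_n/M),\qquad
2\|\mathcal K\|_{\rm HS}^2\le2\sum_BA_B^2|B|\sum_kW(hk)^2=(1+o_p(1))s_n^2 .
\]
Although $\zeta'$ depends on the errors through $\hat m$, it lies in a space of dimension at most $p+1$ determined by the design and by $g$. Projecting $\mathcal K^{1/2}\zeta$ on the image of that space under $\mathcal K^{1/2}$ shows that the cross term is
\[
O_p\big(\{\|\mathcal K\|_{\rm op}S(G)\}^{1/2}\big)=o_p(s_n+S(G)).
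\]
Put $T_0=\langle\zeta,\mathcal K\zeta\rangle$. Then $T=T_0+o_p(s_n)$ under the null. Under the alternative, (\ref{sig}) gives $T\ge T_0+s_n\{\bar Ab(r)-o_p(1)\}$.

Outside a set of designs of probability $o(1)$, these statements also hold conditionally on the design. Along any sequence of the remaining designs, $T_0$ is a weighted sum of independent $\chi_1^2$ variables whose largest weight is $o(s_n)$. The subsequential limits of $(T_0-\E T_0)/s_n$ are therefore $N(0,\varsigma^2)$ with $0\le\varsigma\le1$. Along such a subsequence, the critical value is $\E T_0+s_n\{\varsigma z_{\alpha-\epsilon}+o(1)\}$. By (\ref{mix}), $\liminf\bar Ab(r)\ge(1-3\epsilon)u>0$. The lower limit of the power is hence at least $\Phi\{(1-3\epsilon)u-z_{\alpha-\epsilon}\}$.

\emph{Fixed designs.} In units of the range, the filled cubes have volume $t(\delta/a)^d\asymp n\delta^d\to\infty$, so Lemma \ref{LB} applies. Take $\bar A=A_D$. Now $S(F)=\bar A^2\langle F,\mathcal WF\rangle$, and (\ref{sig}) follows directly from Lemma \ref{LD} and the bound on $\hat m$. The analysis of the noise is the same, with $\|\mathcal K\|_{\rm op}=O(h^{d/2}s_n)$, and (\ref{mixF}) gives the same lower limit. Letting $\epsilon\to0$ completes the proof in both cases. \qed

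\subsection*{A.5 Proof of Theorem \ref{T3}}

\emph{Reduction to independent tiles.} Take $\psi$ and $c_1$ as in (\ref{dom}), and put $\psi_a=a^{-d}\psi(\cdot/a)$. By (\ref{dom}), the error field can be realized as the sum of two independent stationary Gaussian fields. The first is $c_1a^{d/2}\int\psi_a(s-y)\,d\mathcal B(y)$, where $d\mathcal B$ is white noise on $\mathbb R^d$. For a trend $g=\psi_a*\tilde g$, define
\[
dX(y)=\tilde g(y)\,dy+c_1a^{d/2}d\mathcal B(y).
\]
An observation at $s$ equals $\int\psi_a(s-y)\,dX(y)$ plus the second field and the nugget. The last two terms are independent of $X$, and their law does not involve $g$.

Call the cubes of the lattice $a\mathbb Z^d$ tiles. The integral involves $X$ on at most $2^d$ tiles. Any sequential design can therefore be simulated by a randomized procedure that opens at most $2^dn$ distinct tiles, one at a time, and observes $X$ on each. It suffices to bound the power of such procedures.

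\emph{The prior.} Let $H$ be a multiple of $a$ in $[C_0r^{1/q},2C_0r^{1/q}]$, where $C_0$ is a large constant. For small $r$, place $\lfloor1/H\rfloor^d$ disjoint cubic cells of side $H$ in $D$, each a union of tiles.

Fix $p+1$ nonzero smooth functions, bounded by one, with disjoint supports in $(1/4,3/4)^d$, and rescale them to each cell. In cell $j$, choose a linear combination $\tilde\chi_j$ of them, with a unit coefficient vector, such that $\chi_j=\psi_a*\tilde\chi_j\perp\mathcal M$. Since $a/H\le1/C_0$, for large $C_0$ the function $\chi_j$ is supported inside its cell and $\|\chi_j\|^2\ge cH^d$.

Let $g=C_1r\sum_j\xi_j\chi_j$, with independent uniform signs $\xi_j$. A suitable $C_1$, independent of $C_0$, gives $\|g\|\ge r$. The supports are disjoint, so $|g|_l\le CrH^{-l}$ for $l=0$ and $l=\lceil q\rceil$. By H\"older's inequality, $|g|_q\le CrH^{-q}\le L$ for large $C_0$. Thus $g\in\mathcal G(r)$ for all signs.

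\emph{The likelihood ratio.} Let $O_j$ be the union of the opened tiles in cell $j$, and set
\[
U_j=\frac{C_1r}{c_1^2a^d}\int_{O_j}\tilde\chi_j\,dX,\qquad V_j=\frac{C_1^2r^2}{c_1^2a^d}\int_{O_j}\tilde\chi_j^2 .
\]
The selection rule cancels from the likelihood ratio of the mixture to the null, which equals $\prod_je^{-V_j/2}\cosh U_j$. Each tile contributes at most $Cr^2$ to $V_j$, so
\[
V_j\le Cr^2(H/a)^d,\qquad\sum_jV_j\le Cnr^2 .
\]
Under the null, $U_j$ is the final value of a martingale with conditionally Gaussian increments and total conditional variance $V_j$. Hence $\E U_j^2=\E V_j$. Embedding the increments in Brownian motion, the Burkholder--Davis--Gundy inequality gives $\E U_j^4\le C\,\E V_j^2$. Since $\log\cosh x\ge x^2/2-x^4/12$, the Kullback--Leibler divergence of the null law from the mixture is
\[
\sum_j\E\Big(\frac{V_j}2-\log\cosh U_j\Big)\le C\sum_j\E V_j^2\le Cnr^4(H/a)^d\le C\,\frac{n}{a^d}\,r^{4+d/q}.
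\]
Pinsker's inequality proves the stated bound.

\emph{The rates.} For fixed and randomized designs, they follow from Theorem \ref{T1}, because $b(r)\asymp r^{2+d/(2q)}$, $n/v_n^F\asymp n$ and $n/v_n^R\asymp(n/a^d)^{1/2}$. Put $r_n^*=(a^d/n)^{q/(4q+d)}$. By (\ref{sc1}), the bound just proved applies to $r=\epsilon r_n^*$ for every fixed $\epsilon>0$ and large $n$. It gives $\pi_n^S(\epsilon r_n^*)\le\alpha+C\epsilon^{2+d/(2q)}$, with $C$ independent of $\epsilon$. Monotonicity in $r$ and the inequality $\pi_n^S\ge\pi_n^R$ show that $r_n^*$ is also the sequential rate. \qed

\end{document}
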